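\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dD}{d_{\mathcal{D}}}
\newcommand{\piD}{\pi_{\mathcal{D}}}
\newcommand{\pie}{\pi_{\mathrm{E}}}
\newcommand{\tpie}{\tilde{\pi}_{\mathrm{E}}}
\newcommand{\piq}{\pi_{\mathrm{IQL}}}
\newcommand{\tpiq}{\tilde{\pi}_{\mathrm{IQL}}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\be}{\bar{\varepsilon}}

\title{Sharp Robustness Rates for Implicit Q-Learning\\ under Diverse Data Corruption}
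\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Q-learning (IQL) is an offline reinforcement learning (RL) method that tolerates corrupted data well in experiments. Its existing robustness guarantee has a square-root corruption error and assumes that the optimal value function is given. In this work, we first show that under the same assumptions the corruption error is linear and the horizon factor of the imitation errors drops from $H^2$ to $H^{3/2}$. Every term of the new bound is optimal. We then remove the value oracle and let the critic learn from the corrupted data. At corruption level $\varepsilon$, the worst-case loss of IQL is $\Theta(\varepsilon^{\theta_*})$, with an explicit exponent set by the discount factor, the expectile level and the way the data were sampled. The upper bound allows corruption of states, actions, rewards and dynamics, and needs coverage of the clean data only. For standard hyperparameters $\theta_*\approx0.1$. Finally, we prove that matching the critic and the actor removes this slowdown: a log-sum-exp critic gives the rate $\Theta(\varepsilon\log(1/\varepsilon))$, and expectile actor weights give the minimax rate $\Theta(\varepsilon)$ when both the clean and the corrupted targets are covered.
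\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) learns a policy from logged transitions. Logs can be wrong, through faulty sensors or deliberate tampering, and an offline learner cannot check them against the environment. It is therefore important to know how much return a given amount of corruption can cost.

\citet{yang2024towards} found that IQL \citep{kostrikov2022} is unusually resilient to such corruption and explained this with a theorem. Let $H=1/(1-\gamma)$, let $M$ be a coverage constant, and let $\zeta$ be the cumulative corruption in $N$ samples. Their Theorem~3 bounds the return lost by training on the corrupted data by
\begin{equation}\label{eq:old}
\sqrt{2M}\,R_{\max}H^2\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)+2R_{\max}H^2\sqrt{M\zeta/N},
\end{equation}
where $\epsilon_1,\epsilon_2$ are imitation errors. This result leaves three issues open. No lower bound accompanies it. It gives the learner the true $V^*$, so corruption never propagates through the critic. It also restricts the adversary beyond a budget, since the corrupted data must cover the corrupted target policy and must preserve the support of the behavior policy.

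In this paper, we settle the first issue by finding the optimal form of \eqref{eq:old} (Theorem~\ref{thm:oracle}). Our main result, Theorem~\ref{thm:main}, addresses the other two. It bounds the loss of IQL when the critic is itself trained on the corrupted data, and it identifies the exact rate $\varepsilon^{\theta_*}$, with no logarithmic gap. For data drawn from a discounted occupancy measure, a square-root rate holds without the oracle if and only if the expectile level $\tau$ satisfies $(2\tau-1)^2\le1-\gamma$.

The exponent is below one because the expectile critic evaluates a different policy from the one that the actor imitates. We show that either of two known ways of removing this mismatch restores a linear or nearly linear rate, without an oracle and without knowledge of the corruption level. Table~\ref{tab:rates} collects the results.

\begin{table}[h]
\centering\small
\caption{Worst-case corruption error, with all other parameters fixed.}\label{tab:rates}
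\begin{tabular}{lllll}
\toprule
Critic & Actor weights & Coverage used & Corruption error & Reference\\
\midrule
oracle $V^*$ & exponential & clean and corrupted & $O(\sqrt{\zeta/N})$ & \citet{yang2024towards}\\
oracle $V^*$ & exponential & clean and corrupted & $\Theta(\zeta/N)$ & Theorem~\ref{thm:oracle}\\
learned, expectile & exponential & clean only & $\Theta(\varepsilon^{\theta_*})$ & Theorem~\ref{thm:main}\\
learned, log-sum-exp & exponential & clean only & $\Theta(\varepsilon\log(1/\varepsilon))$ & Theorem~\ref{thm:soft}\\
learned, expectile & expectile & clean and corrupted & $\Theta(\varepsilon)$ & Theorem~\ref{thm:match}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\textbf{Offline RL.} IQL combines an expectile critic with advantage-weighted imitation. \citet{garg2023} and \citet{xu2023} introduced the log-sum-exp critic that is consistent with exponential weights. \citet{hansen2023} identified the actor weights that are consistent with the expectile critic. The two variants in Section~\ref{sec:match} are theirs, and our contribution is the analysis under corruption. Expectile Bellman operators are known to contract in the supremum norm \citep[e.g.,][]{ghanem2026}. That norm gives no control against an adversary who rewrites all the data at a few rare states. We use data-weighted norms, in the tradition of \citet{tsitsiklis1997} and \citet{munos2007}.

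\medskip\noindent\textbf{Robust Offline RL.} The closest work is \citet{yang2024towards}. \citet{yang2024tracer} build a Bayesian method on it and compare value distributions under clean and corrupted data. For linear MDPs, \citet{zhang2022} obtain a linear corruption error under uniform coverage and a square-root error under partial coverage, and \citet{tran2025} obtain a square-root error for sparse MDPs. \citet{ye2023} obtain a linear error for a pessimistic algorithm that knows the corruption level, in terms of a weighted coverage coefficient. These three works compete with an optimal policy using purpose-built algorithms. Like \citet{yang2024towards}, we compare an algorithm with its own output on clean data. To our knowledge, sharp corruption rates were not known for any row of Table~\ref{tab:rates}.

\section{Preliminaries}
\textbf{Reinforcement Learning (RL).} Consider an MDP $(S,A,P,r,\gamma)$ with finite $S$ and $A$, initial distribution $\rho_0$, discount $\gamma\in(0,1)$ and deterministic rewards normalized to $[0,R]$. Put $H=1/(1-\gamma)$ and $B=RH$. Episodes may terminate, so $P(\cdot|s,a)$ has mass at most one. We write $J(\pi)$ for the expected discounted return and $\cT f=r+\gamma Pf$. For any measure $m$ we write $\E_mf=\sum mf$, and we use one symbol for a state-action measure and its state marginal. The occupancy $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s,a_t=a)$ satisfies the standard relations
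\begin{align}
\gamma\textstyle\sum_{s,a}d^\pi(s,a)P(s'|s,a)&\le d^\pi(s'),\label{eq:flow}\\
J(\pi)-\E_{\rho_0}f&=H\,\E_{d^\pi}[\cT f-f]\qquad\text{for all } f:S\to\mathbb R.\label{eq:tele}
\end{align}

\noindent\textbf{Clean Data and Corrupted Data.} Clean state-action pairs follow $\mu$, with conditional policy $\pi_\mu$. The corrupted dataset $\mathcal D=\{(s_i,a_i,r_i,s_i')\}_{i=1}^N$ has state-action distribution $\dD$, conditional policy $\piD$ and backup $\tT f=\tilde r+\gamma\tilde Pf$. Conditionals are chosen arbitrarily outside the supports. Our proofs apply to any distribution $\dD$, with averages over $i$ read as expectations under $\dD$. The lower bounds use population distributions, so they do not arise from sampling noise.

\medskip\noindent\textbf{Offline RL and IQL.} Given a clean critic $Q$, a corrupted critic $\tQ$ and $\beta>0$, weighted imitation has the targets
\begin{equation}\label{eq:targets}
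\pie(a|s)\propto\pi_\mu(a|s)e^{\beta Q(s,a)},\qquad \tpie(a|s)\propto\piD(a|s)e^{\beta\tQ(s,a)}.
\end{equation}
The fitted policies $\piq$ and $\tpiq$ may be arbitrary. They enter through the imitation errors $\epsilon_1=\E_\mu\KL(\pie,\piq)$ and $\epsilon_2=\E_{\dD}\KL(\tpie,\tpiq)$. The quantity of interest is
\[
\Delta=J(\piq)-J(\tpiq).
\]
For $\tau\in[1/2,1)$, put $\kappa=\tau/(1-\tau)$ and $\psi(t)=\max\{t,\kappa t\}$. Expectile regression of $X:A\to\mathbb R$ under a distribution $b$ returns the unique root $v=\Ex_\kappa(X;b)$ of $\E_b\psi(X-v)=0$.

\section{IQL under Diverse Data Corruption}
We first work in the setting of \eqref{eq:old}, and then replace the oracle by the critic that IQL learns.

\subsection{Analysis with an Oracle Critic}
Here $Q=\cT V^*$ and $\tQ=\tT V^*$. Both assumptions below are those of \citet{yang2024towards}.

\begin{assumption}[Cumulative Corruption]\label{as:zeta}
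For each $i$, each $a$ and each $f:S\to[0,B]$, we have $|\tT f-\cT f|(s_i,a)\le\zeta_i$ and $\pi_\mu(a|s_i)/\zeta_i'\le\piD(a|s_i)\le\zeta_i'\pi_\mu(a|s_i)$. Set $\zeta=\sum_i(2\zeta_i+\log\zeta_i')$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cov}
On $S\times A$, \textup{(a)} $d^{\pie}\le M\mu$ and \textup{(b)} $d^{\tpie}\le M\dD$.
\end{assumption}

\begin{theorem}[Optimal Bound with an Oracle Critic]\label{thm:oracle}
Let $\beta\le2$. Under Assumptions~\ref{as:zeta} and~\ref{as:cov},
\begin{equation}\label{eq:new}
|\Delta|\le RH^{3/2}\sqrt{M/2}\,\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)+\frac{RH^2M\zeta}{2N}.
\end{equation}
Conversely, fix $\gamma$, $R$, $M\ge8$ and levels $\epsilon_1,\epsilon_2,\zeta/N\in[0,1/(6HM)]$. Some instance satisfies both assumptions with errors at most these levels and has $\Delta$ at least $\gamma/3$ times the right side of \eqref{eq:new}.
\end{theorem}
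The proof is in Appendix~\ref{ap:oracle}. Combined with the trivial bound $|\Delta|\le B$ and the inequality $\min\{1,t\}\le\sqrt t$, the bound \eqref{eq:new} is smaller than \eqref{eq:old} by a factor of at least $\sqrt H$ in every regime. The gain in the corruption term is unbounded as $\zeta/N\to0$.

\subsection{Analysis with a Learned Critic}\label{sec:learned}
From now on there is no oracle. The clean critic is the fixed point of IQL on the clean distribution. The corrupted critic is any $\tQ:S\times A\to[0,B]$, together with its expectile:
\begin{equation}\label{eq:critic}
Q=\cT V,\qquad V(s)=\Ex_\kappa\big(Q(s,\cdot);\pi_\mu(\cdot|s)\big),\qquad \tV(s)=\Ex_\kappa\big(\tQ(s,\cdot);\piD(\cdot|s)\big).
\end{equation}
Its fitting error is $\eta=B^{-1}\E_{\dD}|\tQ-\tT\tV|$, which vanishes at the fixed point of IQL on $\mathcal D$.

Inserting one action outside the support of $\pi_\mu$ makes $\zeta$ infinite. We therefore clip corrupted rewards to $[0,R]$ and measure corruption by
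\[
\varepsilon=\delta+\frac1B\sum_{s,a}\min\{\mu,\dD\}(s,a)\sup_{f:S\to[0,B]}|\tT f-\cT f|(s,a),\qquad\delta=\TV(\mu,\dD).
\]
We write $\be=\varepsilon+\eta$. Unlike $\zeta$, the level $\varepsilon$ also charges for changes in state frequencies.

\begin{remark}
If the clean and corrupted laws of $(s,a,r,s')$ are within total variation $c$, then $\varepsilon\le3c$ (Lemma~\ref{lem:transfer}). For example, let an adversary replace any $cN$ of $N$ i.i.d.\ transitions, and let $\tilde r,\tilde P$ be the empirical estimates. An empirical law on $k$ points has expected total variation error at most $\frac12\sqrt{k/N}$, so $\E\varepsilon\le3c+\frac32\sqrt{|S||A|(|S|+1)/N}$.
\end{remark}

The exponent depends on how well the next states in the clean data are covered by the current states.

\begin{assumption}[Next-State Coverage]\label{as:next}
For some $C\ge1$ and all $s'$, $\sum_{s,a}\mu(s,a)P(s'|s,a)\le C\mu(s')$.
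\end{assumption}
This holds with $C=1$ for stationary data and for pooled complete episodes. By \eqref{eq:flow}, it holds with $C=1/\gamma$ for mixtures of discounted occupancies. Call $\theta\in(0,1)$ \emph{admissible for} $(\kappa,C)$ if
\begin{equation}\label{eq:theta}
\gamma\,C^\theta\Lambda_\kappa(\theta)\le1,\qquad\text{where}\quad\Lambda_\kappa(\theta)=\max_{z\in[0,1]}\frac{\big(1-z+z\kappa^{1/(1-\theta)}\big)^{1-\theta}}{1-z+z\kappa}.
\end{equation}
The number $\Lambda_\kappa(\theta)$ is a power of the classical generalized Kantorovich constant. The product $\gamma C^\theta\Lambda_\kappa(\theta)$ is continuous and nondecreasing in $\theta$, with limits $\gamma$ and $\gamma C\kappa$ at the endpoints. If $\gamma C\kappa\le1$, every $\theta<1$ is admissible. Otherwise there is a largest admissible exponent $\theta_*$, and it gives equality in \eqref{eq:theta}.

Assumption~\ref{as:cov}(b) constrains the adversary, so we give bounds with and without it. Set
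\begin{equation}\label{eq:cases}
(\Gamma,I)=\begin{cases}
\big(1,\ B\sqrt{HM/2}\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})\big)&\text{under (a) and (b)},\\[2pt]
\big(e^{\beta B},\ BH\sqrt{M/2}\,(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})\big)&\text{under (a) alone}.
\end{cases}
\end{equation}

\begin{theorem}[Exact Robustness Exponent of IQL]\label{thm:main}
Let the critics be given by \eqref{eq:critic}.

\textup{(i)} Under Assumptions~\ref{as:cov}(a) and~\ref{as:next}, every $\theta$ admissible for $(\kappa,C)$ satisfies
\[
|\Delta|\le I+\frac{6\,\Gamma(1+\beta B)}{1-\theta}\,BH\,\big(3\kappa HM\be\big)^{\theta}.
\]
Without Assumption~\ref{as:next}, this holds with the second line of \eqref{eq:cases} for every $\theta$ admissible for $(\kappa e^{\beta B},1/\gamma)$.

\textup{(ii)} Let $1\le C\le1/\gamma$ and $\gamma C\kappa>1$. There are $c,M_0>0$, depending only on $(\gamma,\tau,C,\beta,R)$, with the following property. For all $M\ge M_0$ and $\varepsilon\in(0,1/M]$, some instance satisfies Assumptions~\ref{as:cov}(a), \ref{as:cov}(b) and~\ref{as:next}, has corruption level at most $\varepsilon$ and $\eta=\epsilon_1=\epsilon_2=0$, and has
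\[
\Delta\ge c\,(M\varepsilon)^{\theta_*}.
\]
The instance is deterministic, only its rewards are corrupted, and it has $\zeta/N\le2B\varepsilon$.
\end{theorem}

Appendix~\ref{ap:main} contains the proof. Part (i) shows that clean coverage alone makes the loss of IQL vanish with the corruption and fitting errors. At $\theta_*$, the expectile backup is only known to be nonexpansive in $L^{1/\theta_*}(\mu)$, so errors cannot be summed as a geometric series. We prove a tail bound instead (Lemma~\ref{lem:tail}), which reaches the critical exponent with no logarithmic loss.

\begin{remark}
Since $\Lambda_\kappa(1/2)=(\kappa+1)/(2\sqrt\kappa)$, the exponent $1/2$ is admissible exactly when $\gamma^2C\le4\tau(1-\tau)$. When this inequality is strict, Theorem~\ref{thm:main} beats the square-root rate even without the oracle. When it fails and $C\le1/\gamma$, part (ii) shows that \eqref{eq:old} does not extend to the learned critic. For $\gamma=0.99$ and $\tau=0.7$, the values used by \citet{yang2024towards}, solving \eqref{eq:theta} gives $\theta_*\approx0.10$ at $C=1$ and $\theta_*\approx0.09$ at $C=1/\gamma$. Part (ii) also applies to their Robust IQL when its objectives are minimized exactly, because Huber regression and ensemble quantiles return the same critic on deterministic data.
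\end{remark}

\section{Matching the Critic and the Actor for Faster Rates}\label{sec:match}
The attack in Theorem~\ref{thm:main}(ii) places false rewards at states that the actor rarely visits but that the expectile backup weights heavily. We now remove this mismatch in two ways. Neither needs Assumption~\ref{as:next}.

\subsection{Log-Sum-Exp Critic}
Keep the targets \eqref{eq:targets}, and replace $\Ex_\kappa(X;b)$ in \eqref{eq:critic} by $\beta^{-1}\log\E_be^{\beta X}$ \citep{garg2023,xu2023}.

\begin{theorem}[Robustness of the Log-Sum-Exp Critic]\label{thm:soft}
Under Assumption~\ref{as:cov}(a), if $0<M\be\le1$, then
\[
|\Delta|\le I+13\,\Gamma(1+\beta B)\,BH^2\,M\be\,\log\frac{e}{M\be}.
\]
Conversely, there are $c,M>0$ depending only on $(\gamma,\beta,R)$ such that, for each $\varepsilon\in(0,1)$, some instance satisfies Assumption~\ref{as:cov}, has corruption level at most $\varepsilon$ and $\eta=\epsilon_1=\epsilon_2=0$, and has $\Delta\ge c\,\varepsilon\log(1/\varepsilon)$.
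\end{theorem}
The proof is in Appendix~\ref{ap:soft}. Changing the value loss thus gives a nearly linear rate against every adversary with a given budget.

\subsection{Expectile Actor Weights}
Alternatively, keep the critics \eqref{eq:critic}, and replace \eqref{eq:targets} by the targets of \citet{hansen2023}:
\[
\pie\propto\pi_\mu\cdot|\tau-\mathbf 1(Q<V)|,\qquad\tpie\propto\piD\cdot|\tau-\mathbf 1(\tQ<\tV)|.
\]
Coverage and imitation errors now refer to these targets.

\begin{theorem}[Robustness of Expectile Weights]\label{thm:match}
Under both parts of Assumption~\ref{as:cov}, for every $\tau\in[1/2,1)$,
\[
\Delta\le RH^{3/2}\sqrt{M/2}\,\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)+4RH^2M\be.
\]
Conversely, let $M\ge8$ and $0<\varepsilon\le2/(HM)$. For every algorithm there is an instance, satisfying Assumption~\ref{as:cov} and with corruption level at most $\varepsilon$, on which its output $\hat\pi$ has $J(\pie)-\E J(\hat\pi)\ge\frac14\gamma(2\tau-1)RH^2M\varepsilon$.
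\end{theorem}
The proof is in Appendix~\ref{ap:match}. This recovers the form of \eqref{eq:new} with a learned critic, uniformly in $\tau$.

\section{Conclusion}
We found the optimal form of the robustness guarantee for IQL, removed its value oracle, and determined the exact corruption exponent of the full algorithm. We also showed that matching the critic and the actor restores a linear or nearly linear rate. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:soft} settle the dependence on the corruption level, but not the prefactors in $H$ and $\beta$. Determining those prefactors remains open.

\appendix
\section{Theoretical Analysis}
Throughout, $d=d^{\pie}$ and $\tilde d=d^{\tpie}$. Both have mass at most one.

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{ap:oracle}
We use two standard comparisons. The first works with whole trajectories, as in \citet{foster2024}. The second is a first-disagreement argument, as in \citet{ross2010}.

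\begin{lemma}\label{lem:compare}
For any policies $\pi,\pi'$,
\begin{align}
|J(\pi)-J(\pi')|&\le B\sqrt{H\,\E_{d^\pi}\KL(\pi,\pi')/2},\label{eq:kl}\\
|J(\pi)-J(\pi')|&\le BH\textstyle\sum_s\min\{d^\pi(s),d^{\pi'}(s)\}\,\TV\big(\pi(\cdot|s),\pi'(\cdot|s)\big).\label{eq:couple}
\end{align}
\end{lemma}
\begin{proof}
Draw $T$ independently with $\Pr(T\ge t)=\gamma^t$. Then $J(\pi)=H\E[r_T]$, where $r_T\in[0,R]$ is zero after termination. By the chain rule, the KL divergence between the two laws of $T$ and the trajectory up to $T$ is $H\E_{d^\pi}\KL(\pi,\pi')$. Pinsker's inequality gives \eqref{eq:kl}.

For \eqref{eq:couple}, couple the actions maximally and share transitions until the actions differ. The probability that they first differ at time $t$ in state $s$ is at most $\min\{\Pr^\pi(s_t=s),\Pr^{\pi'}(s_t=s)\}\TV(\pi(\cdot|s),\pi'(\cdot|s))$. On this event the returns differ by at most $\gamma^tB$. Sum over $t$ and $s$.
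\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Following \citet{yang2024towards}, we split $\Delta$ at the two targets.

\medskip\noindent\textbf{Corruption Error.} At $s_i$ we have $\tpie\propto\pie e^f$ with $|f|\le h_i:=\log\zeta_i'+\beta\zeta_i$. The path $\pi_t\propto\pie e^{tf}$, $t\in[0,1]$, satisfies $\|\partial_t\pi_t\|_1=\E_{\pi_t}|f-\E_{\pi_t}f|\le(\E_{\pi_t}f^2)^{1/2}\le h_i$. Hence $\TV(\pie,\tpie)\le h_i/2$ at $s_i$. By \eqref{eq:couple} and Assumption~\ref{as:cov}(b),
\[
|J(\pie)-J(\tpie)|\le\frac{BHM}{2N}\sum_ih_i\le\frac{BHM\zeta}{2N}.
\]

\noindent\textbf{Imitation Errors.} By \eqref{eq:kl} and parts (a) and (b) of Assumption~\ref{as:cov}, respectively,
\begin{equation}\label{eq:imit}
|J(\pie)-J(\piq)|\le B\sqrt{HM\epsilon_1/2},\qquad|J(\tpie)-J(\tpiq)|\le B\sqrt{HM\epsilon_2/2}.
\end{equation}
Adding the three bounds gives \eqref{eq:new}.

\medskip\noindent\textbf{Lower Bound.} Take states $s_0,s_+,s_-$ and start at $s_0$. At $s_0$, action $\pm$ pays zero and leads to $s_\pm$. At $s_+$ and $s_-$, both actions stay in place and pay $R$ and $0$, respectively. A third action, absent from the data, stays in place and pays $R$ at every state. Then $V^*\equiv B$, so $\pie=\pi_\mu$ and, with $\tT=\cT$, also $\tpie=\piD$.

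Give $\mu$ and $\dD$ mass $2/(HM)$ at $s_0$, and spread the rest evenly over the four pairs $(s_\pm,\pm)$. Assumption~\ref{as:cov} holds because $d(s_0)=\tilde d(s_0)=1/H$ and $\mu(s_\pm)\ge1/4$. At $s_0$, let $\pi_\mu,\piD,\piq,\tpiq$ choose $+$ with probabilities $\frac12$, $\frac12-z_0$, $\frac12+z_1$, $\frac12-z_0-z_2$, and choose $-$ otherwise. Elsewhere they all agree. Then $\Delta=\gamma B(z_0+z_1+z_2)$.

For $z_j\le1/8$, we have $\log\zeta'\le3z_0$ at $s_0$. The bound $\KL\le\chi^2$ shows that the two divergences at $s_0$ are at most $6z_1^2$ and $6z_2^2$. So the choices $z_0=HM\zeta/(6N)$ and $z_j=\sqrt{HM\epsilon_j/12}$ for $j=1,2$, all at most $1/8$, respect the prescribed levels. Each $Bz_j$ is at least a third of the corresponding term in \eqref{eq:new}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
We first prove four lemmas. The first two do not depend on how $\tV\in[0,B]$ is computed from $\tQ$. Define
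\[
\varrho=|\tQ-\cT\tV|,\qquad\omega(s)=\TV\big(\pi_\mu(\cdot|s),\piD(\cdot|s)\big).
\]

\begin{lemma}\label{lem:transfer}
For $m\in\{\mu,\dD\}$, we have $\E_m\varrho\le B\be$ and $\E_m\omega\le2\delta$. If the laws $\nu,\tilde\nu$ of clean and corrupted transitions satisfy $\TV(\nu,\tilde\nu)\le c$, then $\varepsilon\le3c$.
\end{lemma}
\begin{proof}
Integrating $\varrho\le|\tQ-\tT\tV|+|\tT\tV-\cT\tV|$ against $\min\{\mu,\dD\}$ gives at most $B(\eta+\varepsilon-\delta)$. The rest of $m$ has mass $\delta$, and $\varrho\le B$. Next, the triangle inequality gives $2\E_m\omega\le\sum_{s,a}|\mu-\dD|(s,a)+\sum_s|\mu-\dD|(s)\le4\delta$.

For the last claim, let $k,\tilde k$ be the conditional laws of $(r,s')$ at $(s,a)$, so that $|\tT f-\cT f|\le B\,\TV(k,\tilde k)$. If $\mu\le\dD$ at $(s,a)$, then $\mu\,\TV(k,\tilde k)=\sum_{r,s'}(\mu\tilde k-\mu k)_+\le\sum_{r,s'}|\tilde\nu-\nu|$. The other case is symmetric. Summing over $(s,a)$ gives $\varepsilon\le\delta+2c\le3c$.
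\end{proof}

Let $\phi(t)=(e^{\beta t}-1)_+$. It is convex, nondecreasing, zero at zero, and $\beta e^{\beta B}$-Lipschitz on $(-\infty,B]$. Define the following functions of the state:
\begin{align*}
\ell&=\E_{\pie}(1-\piD/\pi_\mu)_+,& F&=\ell+\beta\,\E_{\pie}(Q-\tQ)_+,& G&=e^{\beta B}\omega+\E_{\pie}\phi(\tQ-Q),\\
\tilde\ell&=\E_{\tpie}(1-\pi_\mu/\piD)_+,&\tilde F&=\tilde\ell+\beta\,\E_{\tpie}(\tQ-Q)_+.
\end{align*}
By Lemma~\ref{lem:transfer} and Assumption~\ref{as:cov},
\begin{equation}\label{eq:ell}
\E_d\ell,\ \E_d\omega\le2M\delta\quad\text{under (a)},\qquad\E_{\tilde d}\tilde\ell\le2M\delta\quad\text{under (b)}.
\end{equation}

\begin{lemma}[From the Critic to the Actor]\label{lem:actor}
Consider the targets \eqref{eq:targets} with $Q,\tQ\in[0,B]$. Under (a) and (b), $|\Delta|\le I+BH(\E_dF+\E_{\tilde d}\tilde F)$. Under (a) alone, $|\Delta|\le I+BH(\E_dF+\E_dG+M\delta)$.
\end{lemma}
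\begin{proof}
Fix a state and let $Z,\tilde Z\ge1$ be the normalizers in \eqref{eq:targets}. From $\piD\le\pi_\mu+(\piD-\pi_\mu)_+$ we get
\begin{equation}\label{eq:G}
\textstyle\sum_a\big(\piD e^{\beta\tQ}/Z-\pie\big)_+\le G.
\end{equation}
If $\tilde Z\le Z$, then $\tpie\ge\pie\min\{1,\piD/\pi_\mu\}e^{-\beta(Q-\tQ)_+}$ on the support of $\pie$. Hence $\TV(\pie,\tpie)=\sum_a(\pie-\tpie)_+\le F$. If $\tilde Z\ge Z$, symmetry gives $\TV(\pie,\tpie)\le\tilde F$, and \eqref{eq:G} gives $\TV(\pie,\tpie)\le G$. In both cases
\[
\TV(\pie,\tpie)\le F+\min\{\tilde F,G\}.
\]
The first claim now follows from \eqref{eq:couple} and \eqref{eq:imit}.

For the second, \eqref{eq:couple} gives $|J(\pie)-J(\tpiq)|\le BH\,\E_d[F+G+\TV(\tpie,\tpiq)]$. Split the state measure $d$ into $\min\{d,M\dD\}$ and a remainder of mass at most $M\delta$. The inequalities of Pinsker and Cauchy--Schwarz give $\E_d\TV(\tpie,\tpiq)\le\sqrt{M\epsilon_2/2}+M\delta$. Add the first bound of \eqref{eq:imit}.
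\end{proof}

Part (i) of the next lemma is the known dual representation of expectiles \citep{bellini2014}.

\begin{lemma}\label{lem:ex}
\textup{(i)} $\Ex_\kappa(X;b)=\max_{1\le w\le\kappa}\E_b[wX]/\E_b[w]$. In particular, $\Ex_\kappa$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants.
\textup{(ii)} $|\Ex_\kappa(X;b)-v|\le|\E_b\psi(X-v)|$ for every $v$.
\textup{(iii)} $\Ex_\kappa(X;b)\le\Lambda_\kappa(\theta)\|X\|_{L^{1/\theta}(b)}$.
\end{lemma}
\begin{proof}
We have $w(X-v)\le\psi(X-v)$, with equality when $w=\kappa$ on $\{X\ge v\}$ and $w=1$ elsewhere. Taking $v=\Ex_\kappa(X;b)$ proves (i). Part (ii) holds because $\psi$ has slope at least one. For (iii), let $\alpha=1/(1-\theta)$ and write $\E_bw=1-z+z\kappa$ with $z\in[0,1]$. Convexity gives $\E_bw^\alpha\le1-z+z\kappa^\alpha$. Apply H\"older's inequality in (i).
\end{proof}

The key step uses a level-set truncation of the kind introduced by De Giorgi in elliptic regularity.

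\begin{lemma}[Tail Bound for Error Propagation]\label{lem:tail}
Let a finite state measure $m$ and a policy $b$ satisfy $\sum_{s,a}m(s)b(a|s)P(s'|s,a)\le Cm(s')$. Let $\theta=1/p$ be admissible for $(\kappa,C)$, and put $\cE u(s)=\gamma\Ex_\kappa(Pu(s,\cdot);b(\cdot|s))$. If $0\le u\le1$, $\xi\ge0$ and $u\le\xi+\cE u$, then
\[
m(u>t)\le(2/t)^p\,H\,\E_m\xi\qquad\text{for all }t>0.
\]
\end{lemma}
\begin{proof}
For $v\ge0$, Lemma~\ref{lem:ex}(iii) and Jensen's inequality give
\begin{equation}\label{eq:nonexp}
\E_m(\cE v)^p\le\gamma^p\Lambda_\kappa(\theta)^p\,C\,\E_mv^p\le\E_mv^p.
\end{equation}
Take $c=t/2$ and $v=(u-c)_+$. Since $u\le v+c$, we have $\cE u\le\cE v+\gamma c$. On $\{v>0\}$ it follows that $v+c/H\le\xi+\cE v$, and also $v+c/H\le u\le1$. The $p$-th power is convex and $p$-Lipschitz on $[0,1]$, so on this set
\[
v^p+\frac{pc}{H}v^{p-1}\le\Big(v+\frac cH\Big)^p\le(\cE v)^p+p\,\xi.
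\]
The inequality between the outer terms also holds where $v=0$, because $p>1$. Integrate it and cancel $\E_mv^p$ using \eqref{eq:nonexp}. This gives $c\,\E_mv^{p-1}\le H\E_m\xi$. Finally, $v>c$ on $\{u>t\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $x=3\kappa HM\be$. Since $|\Delta|\le B$, we may assume $x\le1$. Then $M\be\le x^\theta/3$.

\medskip\noindent\textbf{One-Step Error.} Put $u=|\tV-V|/B$ and $\xi=|\tV-\Ex_\kappa(\cT\tV;\pi_\mu)|/B$. By Lemma~\ref{lem:ex}(i),
\begin{equation}\label{eq:rec}
u\le\xi+\gamma\Ex_\kappa(Pu;\pi_\mu).
\end{equation}
At each state $\sum_a\dD\,\psi(\tQ-\tV)=0$. Since $\psi$ is $\kappa$-Lipschitz, Lemma~\ref{lem:ex}(ii) yields
\[
B\mu(s)\xi(s)\le\Big|\sum_a\mu\,\psi(\cT\tV-\tV)-\sum_a\dD\,\psi(\tQ-\tV)\Big|\le\kappa\sum_a\mu\varrho+\kappa B\sum_a|\mu-\dD|.
\]
By Lemma~\ref{lem:transfer}, $\E_\mu\xi\le\kappa(\be+2\delta)\le3\kappa\be$.

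\medskip\noindent\textbf{Critic Error.} Lemma~\ref{lem:tail} with $(m,b)=(\mu,\pi_\mu)$ gives $M\mu(u>t)\le(2/t)^px$. Let $d'=d$, or let $d'=\tilde d$ if (b) holds. In both cases $d'(u>t)\le M\delta+\min\{1,(2/t)^px\}$. Integrating over $t\in[0,1]$ gives
\begin{equation}\label{eq:u}
\E_{d'}u\le M\delta+\frac{2x^\theta}{1-\theta}.
\end{equation}
We have $|\tQ-Q|\le\varrho+\gamma BPu$. Therefore \eqref{eq:flow} and Lemma~\ref{lem:transfer} give
\[
\E_{d'}|\tQ-Q|\le BM\be+B\,\E_{d'}u\le\frac{8Bx^\theta}{3(1-\theta)}.
\]

\noindent\textbf{Putting Together.} By \eqref{eq:ell} and the Lipschitz bound on $\phi$, each of $\E_dF$, $e^{-\beta B}\E_dG$ and, under (b), $\E_{\tilde d}\tilde F$ is at most $\big(\frac23+\frac{8\beta B}{3(1-\theta)}\big)x^\theta$. Lemma~\ref{lem:actor} gives the stated bound.

Now drop Assumption~\ref{as:next}, and let $\kappa'=\kappa e^{\beta B}$. For $1\le w\le\kappa$ we have $\pi_\mu w\propto\pie w'$ with $w'=we^{\beta(B-Q)}\in[1,\kappa']$. So \eqref{eq:rec} and Lemma~\ref{lem:ex}(i) give $u\le\xi+\gamma\Ex_{\kappa'}(Pu;\pie)$. By \eqref{eq:flow}, Lemma~\ref{lem:tail} applies to $(m,b)=(d,\pie)$ with parameters $(\kappa',1/\gamma)$. Since $H\E_d\xi\le x$, we obtain \eqref{eq:u} for $d'=d$. The remaining steps are unchanged.
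\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We build a tree on which H\"older's inequality in Lemma~\ref{lem:ex}(iii) is tight, and analyze it by the classical Cram\'er--Lundberg change of measure. Write $\theta=\theta_*$, $p=1/\theta$ and $\alpha=1/(1-\theta)$.

\medskip\noindent\textbf{Extremal Weights.} The hypotheses force $\kappa>1$, so the maximum in \eqref{eq:theta} is attained at some $z\in(0,1)$. On $A=\{0,1\}$ define
\[
b=(1-z,z),\qquad w=\frac{(1,\kappa)}{1-z+z\kappa},\qquad y=(\gamma Cw)^{\alpha-1}.
\]
Then $\E_bw=1$, and equality in \eqref{eq:theta} reads $\gamma^\alpha C^{\alpha-1}\E_bw^\alpha=1$. Since $(\alpha-1)p=\alpha$,
\begin{equation}\label{eq:bstar}
b^*:=\gamma\,b\,w\,y=b\,y^p/C
\end{equation}
is a probability distribution, and $b^*\ne b$. Lemma~\ref{lem:ex}(iii) gives $\gamma\Ex_\kappa(y;b)\le1$. Moreover $p\,\E_{b^*}\log y=\KL(b^*,b)+\log C>0$. Hence $\lambda:=\E_{b^*}y-1>0$ and $\bar y:=\max y>1$. Extend $b,b^*,w,y$ multiplicatively to binary strings $\sigma$.

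\medskip\noindent\textbf{The Tree.} Draw letters i.i.d.\ from $b^*$, and let $Y_t$ be the value of $y$ on the first $t$ letters. The random walk $\log Y_t$ has positive drift. So $Y_t\to\infty$ almost surely, and $c_0:=\Pr(Y_t\ge1\text{ for all }t)>0$.

For $L>1$ let $T=\min\{t:Y_t\ge L\}$. For every $k$,
\[
\bar yL\ge\E Y_{T\wedge k}=1+\lambda\,\E\textstyle\sum_{t<T\wedge k}Y_t.
\]
With $K=4\bar y/(\lambda c_0)$, Markov's inequality gives $\Pr(\sum_{t<T}Y_t>KL)\le c_0/4$. Choose $n\ge1$ with $\Pr(T>n)\le c_0/4$.

Grow a binary tree from the empty string $\emptyset$. A node $\sigma$ is internal, with children $\sigma0$ and $\sigma1$, if
\[
|\sigma|<n,\qquad1\le y(\sigma)<L,\qquad\textstyle\sum_{\sigma'\preceq\sigma}y(\sigma')\le KL,
\]
where the sum runs over all prefixes, including $\sigma$. Otherwise it is a leaf. Let $\cM$ be the set of leaves with $y\ge L$. The three probability estimates above give
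\begin{equation}\label{eq:marked}
c_0/2\le\textstyle\sum_{\sigma\in\cM}b^*(\sigma)\le1,\qquad L\le y\le\bar yL\ \text{ on }\cM.
\end{equation}

\noindent\textbf{The MDP and the Attack.} Episodes start at an extra state $o$. There, action $0$ pays $R$ and terminates, and action $1$ leads to $\emptyset$. At an internal node $\sigma$, action $a$ leads to $\sigma a$. At a leaf, both actions terminate. All other rewards are zero. The behavior policy is uniform at $o$ and equals $b$ on the tree. The attack changes both rewards at every leaf in $\cM$ to $R$, and keeps $\dD=\mu$. All fits are exact.

On the tree we have $V=0$ and $0\le\tV\le R$. Backward induction with $\gamma\Ex_\kappa(y;b)\le1$ gives $\tV(\sigma)\le Ry(\sigma)/L$. In the other direction, use weights proportional to $w$ at every node in Lemma~\ref{lem:ex}(i). By \eqref{eq:bstar} and \eqref{eq:marked},
\begin{equation}\label{eq:root}
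\tV(\emptyset)\ge R\sum_{\sigma\in\cM}\gamma^{|\sigma|}b(\sigma)w(\sigma)=R\sum_{\sigma\in\cM}\frac{b^*(\sigma)}{y(\sigma)}\ge\frac{Rc_0}{2\bar yL}.
\end{equation}

\noindent\textbf{Coverage.} Put $m(o)=1$ and $m(\sigma)=C^{-|\sigma|}b(\sigma)$, and extend $m$ to state-action pairs by the behavior policy. This measure satisfies the inequality in Assumption~\ref{as:next}. Since $\gamma C\le1$, internal nodes have $w(\sigma)\ge1$. The internal nodes at depth $t$ thus have total $b$-mass at most $(\E_b\sqrt w)^t$, and $\E_b\sqrt w<1$. So $m$ has mass at most $Z_0=2+(1-\E_b\sqrt w)^{-1}$, whatever $L$ is.

We have $\pie=b$ on the tree and $\tpie=b$ at leaves. At an internal node,
\[
\tpie(a|\sigma)/b(a)\le e^{\beta\tQ(\sigma,a)}\le\exp\big(\beta R\bar y\,y(\sigma)/L\big).
\]
By the third condition on internal nodes, the product of these ratios along any path is at most $e^{\beta R\bar yK}$. Since $\gamma\le1/C$, both $d$ and $\tilde d$ are at most $M_1m$, where $M_1=2e^{\beta R\bar yK}$. For $M\ge M_0:=M_1Z_0$, let $\mu=(M_1/M)m$, and put the remaining mass on an unreachable state that terminates at once. Assumptions~\ref{as:cov} and~\ref{as:next} hold.

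\medskip\noindent\textbf{Putting Together.} By \eqref{eq:bstar}, $m(\sigma)=b^*(\sigma)y(\sigma)^{-p}$, so $\mu(\cM)\le(M_1/M)L^{-p}$. Choose $L=(M_1/(M\varepsilon))^\theta>1$. Then $\mu(\cM)\le\varepsilon$, so the corruption level is at most $\varepsilon$ and $\zeta/N\le2B\varepsilon$.

The true return of a policy $\pi$ is $R\,\pi(0|o)$. The attack lowers the log-odds of action $0$ at $o$ from $\beta R$ to $\beta(R-\gamma\tV(\emptyset))$. The logistic function has slope at least $e^{-\beta R}/4$ on $[0,\beta R]$. By \eqref{eq:root},
\[
\Delta\ge\frac{\gamma\beta R^2e^{-\beta R}c_0}{8\bar y}\Big(\frac{M\varepsilon}{M_1}\Big)^{\theta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}\label{ap:soft}
\begin{proof}
Let $x=M\be$, and write $P^\pi f=\E_\pi Pf$. Suppose that $0\le f\le U$ and $f\le\chi+\gamma P^\pi f$, where $\chi\ge0$ and $\E_{d^\pi}\chi\le Ux$. Unrolling $T=\lceil H\log(1/x)\rceil$ steps and using \eqref{eq:flow} gives
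\begin{equation}\label{eq:unroll}
\E_{d^\pi}f\le TUx+\gamma^TU\le2UHx\log(e/x).
\end{equation}

\noindent\textbf{Underestimation Error.} Let $h=\min\{1,\piD/\pi_\mu\}$ and $g=(Q-\tQ)_+$. The normalizers in \eqref{eq:targets} are now $e^{\beta V}$ and $e^{\beta\tV}$. Using $e^t\ge1+t$,
\[
1=\sum_a\piD e^{\beta(\tQ-\tV)}\ge\E_{\pie}\big[he^{\beta(V-\tV-g)}\big]\ge(1-\ell)\big(1+\beta(V-\tV)\big)-\beta\,\E_{\pie}g.
\]
Hence $\beta(V-\tV)_+\le f:=F+\beta B\ell$. Since $g\le\varrho+\gamma P(V-\tV)_+$, we get
\[
f\le(1+\beta B)\ell+\beta\,\E_{\pie}\varrho+\gamma P^{\pie}f.
\]
By \eqref{eq:ell} and Lemma~\ref{lem:transfer}, \eqref{eq:unroll} applies with $U=3(1+\beta B)$. Thus $\E_dF\le6(1+\beta B)Hx\log(e/x)$.

\medskip\noindent\textbf{Overestimation Error.} We have $\tQ-Q\le\varrho+\gamma P(\tV-V)$. Under (b), exchanging the clean and corrupted quantities in the previous step therefore gives the same bound for $\E_{\tilde d}\tilde F$.

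Under (a) alone, \eqref{eq:G} gives $\phi(\tV-V)\le G$. Both $\tQ-Q$ and $\gamma P(\tV-V)$ are at most $B$, and they differ by $\varrho$ in absolute value. The Lipschitz bound and the convexity of $\phi$ give $\phi(\tQ-Q)\le\beta e^{\beta B}\varrho+\gamma P\phi(\tV-V)$. Hence
\[
G\le e^{\beta B}\big(\omega+\beta\,\E_{\pie}\varrho\big)+\gamma P^{\pie}G,\qquad G\le2e^{\beta B}.
\]
So \eqref{eq:unroll} applies to $G$ with $U=3e^{\beta B}(1+\beta B)$. In both cases Lemma~\ref{lem:actor} gives the upper bound.

\medskip\noindent\textbf{Lower Bound.} Take states $0,\dots,n$, start at $0$, and let the behavior policy be uniform on two actions. The action \emph{stop} pays $R$ and terminates. The action \emph{go} pays zero and moves from $j$ to $\min\{j+1,n\}$. The clean $V$ is constant, so $\pie$ goes with a probability $q\in(0,1)$ that depends on neither $j$ nor $n$. Let $\mu(j)\propto(\gamma q)^j$ and $n=\lceil\log\varepsilon/\log(\gamma q)\rceil$. The attack raises the reward of \emph{go} at $n$ to $R$. Its level is at most $(\gamma q)^n\le\varepsilon$. All fits are exact.

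Let $g_j=(\tQ-Q)(j,\text{go})$. By monotonicity $g_j\ge0$ and $R\le g_n\le B$. For $j<n$,
\[
g_j=\gamma\beta^{-1}\log\big(1-q+qe^{\beta g_{j+1}}\big)\in[\gamma q\,g_{j+1},\ \gamma g_{j+1}].
\]
Thus $R(\gamma q)^{n-j}\le g_j\le B\gamma^{n-j}$. The probability $\tilde q_j=\tpie(\text{go}|j)$ satisfies $q+c_1g_j\le\tilde q_j\le qe^{\beta g_j}$ with $c_1=\beta e^{-\beta B}/4$. It follows that $d(j),\tilde d(j)\le e^{\beta BH}(\gamma q)^j$. Since $\mu(j,a)\ge(\gamma q)^j/(2H)$, Assumption~\ref{as:cov} holds with $M=2He^{\beta BH}$.

The true value function of $\pie$ is a constant $v\le R$, and $H\tilde d(j)\ge(\gamma q)^j$. By \eqref{eq:tele} with $f=v$,
\[
\Delta=H\sum_j\tilde d(j)(\tilde q_j-q)(R-\gamma v)\ge c_1(1-\gamma)R^2\,n\,(\gamma q)^n\ge c\,\varepsilon\log(1/\varepsilon).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}\label{ap:match}
\begin{proof}
\textbf{Corruption Error.} Let $\tilde A=\tQ-\tV\in[-B,B]$. The definition of the expectile gives $\E_{\tpie}\tilde A=0$ at every state. Apply \eqref{eq:tele} with $f=\tV$ to both targets. With Lemma~\ref{lem:transfer}, this gives
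\[
J(\pie)-J(\tpie)\le H\big(\E_d\varrho+\E_{\tilde d}\varrho+\E_d\tilde A\big)\le2BHM\be+H\,\E_d\tilde A.
\]
Write $d(s,a)=\lambda(s)\mu(s,a)w(s,a)$ with $w\in\{1,\kappa\}$, taking $\lambda(s)=0$ when $\mu(s)=0$. By Assumption~\ref{as:cov}(a), $\lambda w\le M$ on the support of $\mu$, and so $\lambda\le M$. At each state, use $w\tilde A\le\psi(\tilde A)$, $\sum_a\dD\psi(\tilde A)=0$ and $\psi(\tilde A)\ge-B$ to get
\[
\sum_a\mu w\tilde A\le\sum_a\min\{\mu,\dD\}\psi(\tilde A)+B\sum_aw(\mu-\dD)_+\le B\sum_a(\dD-\mu)_++B\sum_aw(\mu-\dD)_+.
\]
Multiplying by $\lambda(s)$ and summing gives $\E_d\tilde A\le2BM\delta$. Adding \eqref{eq:imit} proves the upper bound.

\medskip\noindent\textbf{Lower Bound.} Use the three-state MDP of Appendix~\ref{ap:oracle} without its third action. Start at $s_0$ with probability $x=HM\varepsilon/2$ and at $s_-$ otherwise. Let $\pi_\mu$ be uniform, $\mu(s_0)=\varepsilon$ and $\mu(s_\pm)=(1-\varepsilon)/2$. Every policy then satisfies $d^\pi\le M\mu$.

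Form a second MDP by swapping the outcomes of the two actions at $s_0$. In it, the adversary swaps them back in the data, at level at most $\varepsilon$. The first MDP is left uncorrupted, so the observed data have the same law in both. In one of the two, the output of the algorithm chooses the action leading to $s_+$ with expected probability at most $1/2$. The target $\pie$ chooses that action with probability $\tau$. The gap is therefore at least $(\tau-\frac12)\gamma Bx=\frac14\gamma(2\tau-1)RH^2M\varepsilon$.
\end{proof}

\end{document}
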